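# Minimax Regret for the Multi-agent Multi-armed Bandit Problem with Costly Observations on Rings, Tori and Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-agent bandit problem of Madhushani and Leonard, in which an agent pays a cost $c$ to see the current choice and reward of a neighbor. We consider $K$ cooperating agents on a known graph, a fixed number of Gaussian options with bounded means, and a horizon $T$. For $K\ge T^2$ we find the minimax total regret per agent, including its leading constant. It is asymptotic to $2c\log T/\log\log T$ on a ring, to $c\log\log T/\log\frac{d+1}{2}$ on a torus of dimension $d\ge2$, and to $c\log^*T$ on a bounded-degree expander. The original protocol has linear regret in the worst case. For $T\ge K^3$ we find how many observations per agent are needed to reach the centralized sampling regret $O(\sqrt{T/K})$. The answer is $\Theta(\log\log K)$ on stars, tori and expanders, and $\Theta(\log K)$ on rings. Both lower bounds for rings follow from an information inequality that holds for arbitrary interactive strategies.

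## I. Introduction

A group can learn faster than its members could alone, but only if what one member learns reaches the others. When information moves by observation, it is the receiver who decides when it moves. An agent that has settled on a poor option gets no warning from its neighbors. It has to pay to look, and it has to decide to look before knowing whether there is anything new to see.

Consider a large fleet choosing between two kinds of bait, where each crew can inspect only the adjacent boats. A large difference between the baits is noticed quickly. A small difference shows only after many catches have been pooled, yet it matters over a long season. Every crew must therefore keep checking on its neighbors. On open water the evidence within reach grows quickly, so checks can be rare. Along a river it grows slowly, and all of it must be relayed through a single line of boats. We determine how many checks these geometries require.

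Multi-armed bandit (MAB) problems model such decisions. For a fixed instance, the optimal regret of one agent is logarithmic in the horizon $T$ [2], [3]. In the worst case over instances it has order $\sqrt T$ [4], [5]. About $\log\log T$ batches or switches are enough to approach this rate [6], [7], and that many batches are necessary [8].

In multi-agent MAB (MAMAB) problems, several agents face the same options. Leader-follower strategies are studied in [9], and the effect of rare communication on a fixed instance is studied in [10], [11]. Two works on the worst case are closest to ours. We quote them for a fixed number of options.

- Wang, Hu, Chen and Wang [12] obtain regret $O(\sqrt{T\log T/K})$ per agent when $K$ agents each exchange $O(\log K)$ numbers with a server. Their lower bound on communication is a constant per agent.
- Barnea, Lancewicki and Mansour [13] obtain individual regret $O(\sqrt{T\log T/K}+\sqrt{\log T})$ on any connected graph with free messages. With $O(\log T)$ communication rounds, their additive term is $O(\log T)$.

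Madhushani and Leonard [1] replace messages by paid observations and add the payments to the regret. Their agents use an upper confidence bound (UCB) rule and observe their neighbors whenever they explore. The resulting bound is logarithmic in $T$, but it is proportional to the inverse squared reward gaps. We show that the worst-case total regret of this protocol is linear in $T$, and we ask how far it can be reduced.

Our main result answers this question, with the leading constant, for Gaussian rewards on rings, tori and expanders with $K\ge T^2$ agents. In each case the answer is unbounded but $o(\log T)$, with all observations paid for. For $T\ge K^3$ we determine the order of the number of observations needed for the centralized rate. Our lower bounds concern observations. They are not claimed for models in which a sender can interrupt a receiver.

The ring is the hardest case, because both the speed of information and the cost of relaying it affect the answer. Our argument uses the idea of summing information over length scales, which comes from the lower bound of Braverman, Garg and Woodruff for the streaming coin problem [14]. That bound was extended to several passes in [15]. The inequality we need allows two-way interaction, adaptively timed observations, real-valued rewards and vanishing statistical efficiency, and we prove it from first principles. The simpler argument that counts the samples within reach of an agent appears in [13].

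Our upper bounds combine known devices: successive elimination [16], batch grids [7], partitions around centers [17], signaling through choices [18], short messages along a tree [19], and an initial period of solitary learning [12].

Section II states the problem and defines our sampling and observation rules. Section III-A bounds their regret, Section III-B develops the lower bounds, and Section III-C gives the minimax total regret. Section IV treats long horizons, and Section V concludes. The longer proofs are in the Appendix.

## II. Multi-agent Multi-armed Bandit Problem

There are $N\ge2$ options and $K\ge2$ agents. Option $i$ gives Gaussian rewards with unknown mean $\mu_i\in[0,1]$ and variance $1$, independently across agents and time steps. Let $i^*$ be an optimal option and $\Delta_i=\mu_{i^*}-\mu_i$. The agents are the nodes of a known, connected, undirected graph $\mathcal G$.

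At step $t$, agent $k$ uses its past information to select an option $\varphi_k^t$ and a set of neighbors to observe. It then sees its own reward, and the choice and reward at step $t$ of each selected neighbor. Each neighbor observed costs $c>0$. No other information passes between agents. A *strategy* specifies the behavior of all agents and may use private or shared random seeds.

Let $B(T)$ be the total number of observations up to time $T$, divided by $K$. The sampling regret per agent, the total regret per agent and the minimax total regret are
$$
R_s(T)=\frac1K\sum_{k=1}^K\sum_{t=1}^T\Delta_{\varphi_k^t},\qquad R(T)=R_s(T)+cB(T),
$$
$$
R^*(\mathcal G,T)=\inf_{\text{strategies}}\ \sup_{\mu\in[0,1]^N}\mathbb E\,R(T).
$$

We consider three families of graphs. The *ring* is the cycle on $K$ nodes. A *torus* is the Cartesian product of $d\ge2$ cycles of equal length. An *expander* here means a graph with degrees at most $d_{\max}$ in which every ball of radius $r$ has at least $\min\{K/2,a^r\}$ nodes, where $a>1$. Define
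$$
f(T)=\begin{cases}2\log T/\log\log T&\text{for rings},\\[2pt] \log\log T/\log\frac{d+1}2&\text{for tori},\\[2pt] \log^*T&\text{for expanders}.\end{cases}
$$
Logarithms are natural, and $\log^*T$ is the number of times $\log$ must be applied to $T$ to reach a value at most $1$. The parameters $N,c,d,a,d_{\max}$ are fixed. The letter $C$ denotes constants that may depend on them and may change from line to line.

An agent can send a bit by choosing option 1 or option 2 at an agreed step while the receiver observes it. This costs one observation and at most one unit of sampling regret. In our strategy only small groups of agents explore and send bits. A *committee* is a rooted tree in $\mathcal G$.

**Definition 1.** The *sampling rule* for a committee of $n$ agents with budget $\ell\ge1$ is as follows. Put $m=n\ell$, $Q=\lfloor\log_4m\rfloor$, and
$$
\gamma_q=\frac{2^q}{\sqrt m},\quad \ell_q=\Big\lceil\frac{\ell}{4^q}\Big\rceil,\quad \epsilon_q=\frac{\gamma_q\sqrt{\ell_q}}{10},\quad w_q=\Big\lceil\frac{2(q+1)}{\epsilon_q^2}\Big\rceil,\quad n_q=\Big\lceil\frac n{(q+1)^4}\Big\rceil .
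$$
All options start active. Phases run in the order $q=Q,\dots,0$. Phase $q$ involves the first $n_q$ agents in a fixed breadth-first order.

1. The root sends the active set down the tree to these agents.
2. They divide $w_q$ *ballots* among themselves as evenly as possible. For each ballot, an agent takes $\ell_q$ fresh samples of every active option and ranks the options by sample mean.
3. For each ordered pair $(i',i)$, the number of ballots ranking $i'$ above $i$ is summed up the tree. Each agent sends its parent the total for its subtree.
4. Option $i$ *fails* if some active option is ranked above it on more than $(\frac12+\epsilon_q)w_q$ ballots. The root drops the options that fail, unless all active options fail.

The *output* is the active option of smallest index after phase $0$. The timetable is fixed in advance and reserves time for all $N$ options and for the longest possible messages.

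The other agents only copy. Their schedule uses the following functions, where $v(r)$ is a lower bound on the size of a ball of radius $r<\sqrt K$.

| Graph | $v(r)$ | $n(r)$ | $g(r)$ |
|---|---|---|---|
| Ring | $r$ | $\lceil r/(\log r\,\log\log r)\rceil$ | $\log r/(\log\log r)^2$ |
| Torus | $\min\{K/2,(r/d)^d\}$ | $\lceil v(\lfloor r/\log^3r\rfloor)/\log^2r\rceil$ | $1$ |
| Expander | $\min\{K/2,a^r\}$ | $\lceil v(\lfloor r^{1/8}\rfloor)/\log^2r\rceil$ | $1$ |

**Definition 2.** The *observation rule* is as follows. Each agent has a *default* option, initially option 1, which it chooses whenever it has no other task. Let $r_1$ be a sufficiently large integer constant, and put
$$
m_j=n(r_j)\,r_j,\qquad r_{j+1}=\lceil g(r_j)\sqrt{m_j}\,\rceil .
$$
Rounds $j=1,2,\dots$ are held consecutively as long as $r_j<\sqrt K$. Round $j$ has three parts.

1. Fix a maximal set of *roots* at pairwise distance greater than $2r_j$. Attach all other agents by a breadth-first forest, which has depth at most $2r_j$.
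2. In each tree, the $n(r_j)$ agents nearest the root run Definition 1 with $\ell=r_j$. The output becomes the root's default.
3. The new default moves down the forest, one level per step. Each non-root agent observes its parent once and adopts the option it sees.

A round shorter than $r_j$ steps is padded to that length. The rule does not use $T$.

## III. Performance Analysis

### A. Sampling Regret Analysis

Consider a committee of $n$ agents and depth $D$. Let $s_k$ be the size of the subtree of agent $k$, and define
$$
\lambda=\Big(\frac1n\sum_k\log^2(es_k)\Big)^{1/2}.
$$
We have $\sum_ks_k\le n(D+1)$, and $\log^2(es)$ is concave for $s\ge1$. Hence
$$
1\le\lambda\le\log\big(e(D+1)\big).\tag{1}
$$

**Lemma 1.** For every $\mu\in[0,1]^N$, the rule of Definition 1 has the following properties.

(i) It can be run in at most $C\big(\ell+\log^6(2m)+\min\{n\lambda,D\log^2(2m)\}\big)$ steps.

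(ii) It uses at most $Cn\lambda$ observations.

(iii) The expected sampling regret of its ballots and signals, summed over the committee, is at most $C(\sqrt m+n\lambda)$.

(iv) With $\psi(x)=\min\{x,1/x\}$, its output $\hat\imath$ satisfies
$$
\sqrt m\;\mathbb E\,\Delta_{\hat\imath}\le C\sum_{i:\Delta_i>0}\psi(\Delta_i\sqrt m).
$$

The proof is in the Appendix. The sum of $\psi$ over a sequence that grows at least geometrically is bounded in terms of the growth ratio alone. Part (iv) therefore prevents the errors of different rounds from accumulating.

**Theorem 1.** Let $\mathcal G$ be a ring, torus or expander with $K\ge T^2$. Under Definitions 1 and 2, as $T\to\infty$ and uniformly in $\mu$ and $K$,
$$
\mathbb E\,R_s(T)=o(f(T)),\qquad B(T)\le(1+o(1))f(T).
$$

*Proof.* Consider one round, and write $r=r_j$, $n=n(r)$ and $m=m_j$.

- On the ring, $\lambda\le\log(en)$, so $n\lambda=o(r)$.
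- On the torus, $D\le r/\log^3r$ and $\log m=O(\log r)$.
- On the expander, $D\le r^{1/8}$ and $\log m=O(r^{1/8})$.

In each case Lemma 1(i) shows that the round lasts at most $Cr$ steps.

The balls of radius $r$ around the roots are disjoint, so there are at most $K/v(r)$ committees. Their observations and expected sampling regret, divided by $K$, are at most
$$
C\,\frac{\sqrt{nr}+n\lambda}{v(r)}.\tag{2}
$$
This tends to zero as $r\to\infty$. For the ring, use $n\lambda=o(r)$. For the other graphs, use $n\le v(r)/\log^2r+1$, $\lambda=O(\log r)$ and $v(r)\ge r^2/C$.

Let $J$ be the number of rounds begun by time $T$. If $J\ge2$, then $r_{J-1}<T$. We bound $J$ in each case.

- On the ring, $\log r_{j+1}-\log r_j=(\frac12+o(1))\log\log r_j$, so $\log r_j\sim\frac12j\log j$.
- On the torus, $r_{j+1}\ge\min\{\sqrt K,r_j^{(d+1)/2-o(1)}\}$.
- On the expander, $r_{j+1}\ge\min\{\sqrt K,\exp(r_j^{1/9})\}$. Thus $z_j=r_j^{1/9}/18$ satisfies $z_{j+1}\ge e^{z_j}$ while rounds continue.

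Hence $J\le(1+o(1))f(T)$. For $r_1$ large we also have $r_{j+1}\ge2r_j$ and $m_{j+1}\ge2m_j$ whenever round $j+1$ is held. The sum of (2) over rounds is therefore $o(f(T))$. Copying takes at most one observation per agent per round, which proves the bound on $B(T)$.

It remains to count the regret of defaults. The initial default is used for $O(1)$ steps. The default from round $j$ is used for at most $Cr_{j+1}$ steps. This also holds if round $j+1$ is not held, since then $T\le\sqrt K\le r_{j+1}$. By Lemma 1(iv), the expected regret of defaults per agent is at most
$$
C+C\sum_{j\le J}g(r_j)\sum_{i:\Delta_i>0}\psi(\Delta_i\sqrt{m_j})\le C+C\max_{j\le J}g(r_j).
$$
This is $o(f(T))$, since $g=1$ on tori and expanders, and $r_J\le T^2$ on the ring for large $T$. ∎

### B. Observation Regret Analysis

We now fix an arbitrary strategy. For $|\theta|\le\frac12$ consider the instance
$$
\mu_1=\tfrac12+\theta,\qquad\mu_2=\tfrac12-\theta,\qquad\mu_i=0\quad(i\ge3).
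$$
Every suboptimal choice costs at least $2|\theta|$.

We realize the rewards as follows. Under $\mathbb P_\theta$, let $Y_{k,t}$ be independent $\mathcal N(\theta,1)$ variables. At step $t$, agent $k$ receives $\frac12+Y_{k,t}$ from option 1 and $\frac12-Y_{k,t}$ from option 2. Let $U$ collect all random seeds and all potential rewards of the other options. It is independent of $Y$, and its law does not depend on $\theta$.

Let $\mathcal F_k(t)$ be generated by $U$, by $Y_{k,1},\dots,Y_{k,t}$, and by the pairs $(\varphi_j^s,Y_{j,s})$ for which $k$ observed $j$ at a step $s\le t$. It contains everything that agent $k$ knows. Define
$$
\delta(t,\theta)=\max_{\pm}\frac1K\sum_{k}\ \sup_{E\in\mathcal F_k(t)}\big|\mathbb P_0(E)-\mathbb P_{\pm\theta}(E)\big|,
\qquad b(t,u)=\mathbb E_0\big[B(u)-B(t)\big].
$$

By Pinsker's inequality, shifting the means of $p$ independent unit-variance Gaussians by $\theta$ changes their law by at most $|\theta|\sqrt p/2$ in total variation. Let $V(t)$ be the size of the largest ball of radius $t$. By induction on $t$, $\mathcal F_k(t)$ is determined by $U$ and the variables $Y_{j,s}$ with $s\le t$ and $j$ within distance $t$ of $k$. Thus, for $\theta>0$,
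$$
\delta(t,\theta)\le\tfrac12\theta\sqrt{tV(t)}.\tag{3}
$$

The next lemma says that agents who cannot yet detect a gap must observe again before that gap becomes expensive.

**Lemma 2.** Suppose $\sup_\mu\mathbb E R_s(T)\le\rho$. Let $0<\varepsilon<1$, $0<\theta\le\min\{\frac12,\varepsilon^3/(2\rho)\}$ and $u=\lceil\rho/(\varepsilon\theta)\rceil$. If $\delta(t,\theta)\le\varepsilon/2$ and $2\le2t\le u\le T$, then
$$
b(t,u)\ge1-6\varepsilon .
$$

*Proof.* Let $E_k$ be the event that agent $k$ makes no observation in steps $t+1,\dots,u$. Let $E_k^+$ be the part of $E_k$ on which it chooses option 1 in at most half of these steps, and let $E_k^-=E_k\setminus E_k^+$. On $E_k^\pm$, its regret under $\mathbb P_{\pm\theta}$ is at least $\theta(u-t)\ge\theta u/2$. Hence
$$
\frac1K\sum_k\mathbb P_{\pm\theta}(E_k^\pm)\le\frac{2\rho}{\theta u}\le2\varepsilon .
$$
Both events are determined by $\mathcal F_k(t)$ and the variables $Y_{k,t+1},\dots,Y_{k,u}$, which are independent of $\mathcal F_k(t)$. Therefore
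$$
\frac1K\sum_k\mathbb P_0(E_k)\le4\varepsilon+2\delta(t,\theta)+\theta\sqrt u\le6\varepsilon,
$$
where we used $\theta^2u\le2\theta\rho/\varepsilon\le\varepsilon^2$. ∎

Inequality (3) is sufficient for tori and expanders. On the ring it gives only half of the correct constant, because it ignores the cost of relaying samples. The following theorem accounts for that cost.

**Theorem 2.** Let $\mathcal G$ be a ring, $1\le t\le T$ and $V=\min\{K,2t+1\}$. Let $M$ be an integer with $4\le M\le\sqrt V$. For $0<\theta\le\frac12$ put $x=\theta^2tV$. Then every strategy satisfies
$$
\delta(t,\theta)^2\le Cx\left(\frac1M+\frac{\log M}{\log V}\,b(\lfloor t/M\rfloor,t)\right)+\frac{Cx^2}{\sqrt V},
$$
where $C$ depends only on $N$.

The proof is in the Appendix. For comparison, (3) reads $\delta^2\le x/4$. The observations in Theorem 2 are counted only under $\mathbb P_0$ and only in a recent time window. This lets us apply it at many time scales to a single instance.

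### C. Total expected cumulative regret

We can now state the main result.

**Theorem 3.** Let $\mathcal G$ be a ring, a torus of dimension $d\ge2$, or an expander, with $K\ge T^2$. Then, as $T\to\infty$ and uniformly in $K$,
$$
R^*(\mathcal G,T)=(1+o(1))\,c\,f(T).
$$

*Proof.* The upper bound is Theorem 1. For the lower bound we may assume $\sup_\mu\mathbb ER(T)\le2cf(T)$. It suffices to prove $b(0,T)\ge(1-o(1))f(T)$.

*Tori and expanders.* Put $\rho=2cf(T)$ and $\varepsilon=1/\rho$. Let $\bar V(t)=(3t)^d$ for the torus and $\bar V(t)=(d_{\max}+1)^t$ for the expander, so that $\bar V(t)\ge\max\{V(t),t\}$. Define
$$
t_0=\lceil\rho^4\rceil,\qquad t_{j+1}=\Big\lceil\rho^3\sqrt{t_j\bar V(t_j)}\Big\rceil .
$$
Take $\theta=\varepsilon/\sqrt{t_j\bar V(t_j)}\le\rho^{-5}$. For large $T$, (3) and Lemma 2 give $b(t_j,t_{j+1})\ge1-6/\rho$ whenever $t_{j+1}\le T$. It remains to count these intervals.

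On the torus, $\log t_{j+1}\le\frac{d+1}2\log t_j+C\log\rho$. Hence $\log t_j\le C(\frac{d+1}2)^j\log\rho$, and there are at least $(1-o(1))f(T)$ intervals.

On the expander, $t_{j+1}\le e^{C_0t_j}$ for a constant $C_0\ge1$. Then $z_j=2C_0t_j$ satisfies $z_{j+1}\le e^{z_j}$, so there are at least $\log^*T-\log^*z_0-O(1)$ intervals. This is $(1-o(1))f(T)$, because $z_0$ is polynomial in $\log^*T$.

*Rings.* Fix $0<\varepsilon<\frac1{10}$. For large $T$ we may use $\rho=\log T$ in Lemma 2. Put
$$
M=\lceil\log T\rceil,\qquad\kappa=\lceil(\log T)^{1/2+2\varepsilon}\rceil,\qquad t_j=\lceil T^\varepsilon\rceil\kappa^j .
$$
The last index $J$ with $t_J\le T$ satisfies
$$
J=\Big(\frac{1-\varepsilon}{1+4\varepsilon}+o(1)\Big)f(T).
$$
For $2\le j<J$ let $b_j=b(\lfloor t_j/M\rfloor,t_j)$. Since $\kappa^2\ge M$, we have $b_j\le b(t_{j-2},t_j)$, and so $\sum_jb_j\le2b(0,T)\le4f(T)$. Thus all but $o(J)$ of these indices satisfy $b_j\le(\log T)^\varepsilon$.

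For such an index take $\theta=(\log T)^{1/2-\varepsilon}/t_j$. In Theorem 2 we have $V=2t_j+1\ge T^\varepsilon$ and $x\le3(\log T)^{1-2\varepsilon}$. Hence
$$
\delta(t_j,\theta)^2\le C(\log T)^{-2\varepsilon}+\frac{C\log\log T}{\varepsilon(\log T)^{\varepsilon}}+\frac{C\log^2T}{T^{\varepsilon/2}}=o(1).
$$
For large $T$, the time $u=\lceil t_j(\log T)^{1/2+\varepsilon}/\varepsilon\rceil$ lies in $[2t_j,t_{j+1}]$, and $\theta\le\varepsilon^3/(2\rho)$. Lemma 2 gives $b(t_j,t_{j+1})\ge1-6\varepsilon$. Summing over $j$ yields $b(0,T)\ge(1-6\varepsilon-o(1))J$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Remark 1.** The lower bound uses $\theta=0$, where two options are tied. Since $\mathbb E_\theta B(T)$ is continuous in $\theta$, the theorem is unchanged if the optimal option is required to be unique.

**Remark 2.** On rings and tori, a shared uniformly random translation of all roles gives every agent the same expected regret. On these graphs Theorem 3 therefore also holds for the largest individual expected regret.

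We compare this with the protocol of [1]. There, agent $k$ chooses the option maximizing $\widehat\mu_i^k(t)+\sqrt{2(\xi+1)\log t/N_i^k(t)}$. Here $\xi>1$, $N_i^k(t)$ counts the rewards of option $i$ that the agent has seen, and $\widehat\mu_i^k(t)$ is their average. Unseen options have infinite index. The agent observes all its neighbors whenever its choice does not maximize $\widehat\mu_i^k(t)$.

**Lemma 3.** On every connected graph with $K\ge2$, this protocol has $\sup_\mu\mathbb E B(T)\ge T/C$ for all large $T$.

The proof is in the Appendix. In the setting of Theorem 3, the worst-case total regret can thus be reduced from linear in $T$ to $(1+o(1))cf(T)$, and no further.

## IV. Results for Long Horizons

When $T$ is much larger than $K$, sampling regret dominates. Even with all rewards shared, it has order $\sqrt{T/K}$ in the worst case. We ask how many observations are needed to reach this rate. Let $B^*_A(\mathcal G,T)$ be the infimum of $\sup_\mu\mathbb EB(T)$ over strategies with $\sup_\mu\mathbb ER_s(T)\le A\sqrt{T/K}$.

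Tori contain committees for which relaying is cheap. The following lemma is proved in the Appendix.

**Lemma 4.** For $d\ge2$ and every integer $p\ge0$, the grid $\{0,\dots,2^p-1\}^d$ has a spanning tree with $\lambda\le C$, where $C$ depends only on $d$.

**Theorem 4.** There is a constant $A_0\ge1$ such that, for each fixed $A\ge A_0$, the following hold as $K\to\infty$, uniformly in $T\ge K^3$.

(a) On every connected graph, $B_A^*=\Omega(\log\log K)$ and $B_A^*=O(\log\log K+\log\operatorname{diam}\mathcal G)$.

(b) On stars, complete graphs, expanders and tori of dimension $d\ge2$, $B_A^*=\Theta(\log\log K)$.

(c) On rings, $B_A^*=\Theta(\log K)$.

*Proof. Upper bounds.* Put $x_j=K^{-(3/4)^{j-1}}$, and let $J=O(\log\log K)$ be the first index with $x_J\ge\frac12$. For $j<J$ we have $x_{j+1}\ge2^{1/4}x_j$.

In round $j\le J$, one committee of size $\Theta(K\sqrt{x_j})$ runs Definition 1 with $\ell=x_jT$. Thus $m_j=\Theta(KTx_j^{3/2})$. Its output is copied along a spanning tree of $\mathcal G$ and becomes every agent's default.

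On a torus we use the committees of Lemma 4. On other graphs we use initial segments of a breadth-first tree. Let $\bar\lambda$ be the largest $\lambda$ among the committees. It is $O(1)$ on a torus, and at most $\log(e(\operatorname{diam}\mathcal G+1))$ otherwise, by (1).

Since $T\ge K^3$, Lemma 1(i) shows that round $j$, including the copying, lasts at most $Cx_jT$ steps. Until it has a default, each agent runs MOSS [4] in its free steps. With horizon $t$ and 1-sub-Gaussian rewards, MOSS has regret at most $39\sqrt{Nt}+\sum_i\Delta_i$ [5, Theorem 9.1]. This period therefore costs at most $C\sqrt{T/K}$ per agent.

The default from round $j$, including $j=J$, is used for at most
$$
Cx_{j+1}T\le C\sqrt{T/K}\,\sqrt{m_j}
$$
steps. By Lemma 1(iv), all defaults together cost at most $C\sqrt{T/K}$ per agent. By Lemma 1(iii), the committees contribute at most
$$
C\sum_{j\le J}\Big(\sqrt{T/K}\,x_j^{3/4}+\bar\lambda\sqrt{x_j}\Big)\le C\sqrt{T/K}
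$$
per agent. These bounds determine $A_0$. Finally, Lemma 1(ii) gives $B(T)\le J+C\bar\lambda$. Stars, complete graphs and expanders have diameter $O(\log K)$, so all the upper bounds follow.

*Lower bound for every graph.* Put $\rho=A\sqrt{T/K}$, $\varepsilon=\frac1{20}$, and
$$
t_0=\lceil T/K\rceil,\qquad t_{j+1}=\lceil400A\sqrt{Tt_j}\,\rceil .
$$
Take $\theta=\varepsilon/\sqrt{Kt_j}$. Then $\theta\le\varepsilon/\sqrt T\le\varepsilon^3/(2\rho)$ for large $K$. Since $V(t)\le K$, (3) and Lemma 2 give $b(t_j,t_{j+1})\ge\frac12$ as long as $t_{j+1}\le T$. By induction, $t_j/T\le(800A)^2(2/K)^{2^{-j}}$. Hence there are at least $\log_2\log K-O(1)$ such intervals.

*Lower bound for the ring.* Take $\theta=4\rho/T$. Let $E_k$ be the event that agent $k$ chooses option 1 in at most half of all steps. The averages over $k$ of $\mathbb P_\theta(E_k)$ and of $\mathbb P_{-\theta}(E_k^c)$ are each at most $\rho/(\theta T)=\frac14$. Since $\mathbb P_0(E_k)+\mathbb P_0(E_k^c)=1$, we get $\delta(T,\theta)\ge\frac14$.

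Apply Theorem 2 with $t=T$, $V=K$ and $x=16A^2$. Choose a constant $M\ge4$ with $Cx/M\le\frac1{64}$, and take $K$ so large that $K\ge M^2$ and $Cx^2/\sqrt K\le\frac1{64}$. Then
$$
b(0,T)\ge\frac{\log K}{32\,Cx\log M}=\Omega(\log K).\qquad\blacksquare
$$

## V. Conclusions

We studied the worst case of the MAMAB problem with paid observations, for a fixed number of Gaussian options and a known graph. For $K\ge T^2$ we found the minimax total regret on rings, tori and expanders, with its leading constant. Under our strategy, asymptotically all of this regret is observation cost. For $T\ge K^3$ we found the order of the number of observations needed for the centralized rate. It does not grow with $T$, and it is exponentially larger on a ring than on a two-dimensional torus. We have not determined the sharp behavior between these two regimes, or the dependence on the number of options.

## Appendix

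### Proof of Lemma 1

We have $\frac12<\gamma_Q\le1$ and $1/n\le\gamma_q^2\ell_q\le1/n+\gamma_q^2\le2$. Consequently
$$
w_q\le C(q+1)n,\qquad w_q\ell_q\le C(q+1)\,m\,4^{-q}.\tag{4}
$$

*Observations and time.* In phase $q$ an agent fills at most $C(q+1)^5$ ballots. The edge from agent $k$ to its parent therefore carries at most $C(\log(es_k)+\log(q+2))$ bits. The phase uses $n_q-1\le n/(q+1)^4$ edges. By the Cauchy–Schwarz inequality, its number of observations is at most
$$
C\,\frac{n\lambda}{(q+1)^2}+C\,\frac{n\log(q+2)}{(q+1)^4}.
$$
Summing over $q$ proves (ii).

The ballots take at most $C\sum_q(q+1)^5\ell_q\le C(\ell+\log^6(2m))$ steps. Sending the bits one at a time takes at most $Cn\lambda$ steps. Alternatively, all edges of one level can be used simultaneously. Each edge carries at most $C\log(2m)$ bits per phase, so this takes at most $CD\log^2(2m)$ steps in total. This proves (i).

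*Errors.* Condition on the active set at the start of phase $q$, and suppose it contains $i^*$ and $i\ne i^*$. The ballots are independent. Each ranks $i^*$ above $i$ with probability $\Phi(\Delta_i\sqrt{\ell_q/2})\ge\frac12$, where $\Phi$ is the standard normal distribution function. Since $\Phi(y)\ge\frac12+\frac y3$ on $[0,1]$, this probability is at least $\frac12+2\epsilon_q$ when $\Delta_i\ge\gamma_q$.

We have $e^{-2w_q\epsilon_q^2}\le16^{-q}$. By Hoeffding's inequality, $i^*$ fails with probability at most $N16^{-q}$. If $\Delta_i\ge\gamma_q$, then $i$ fails with probability at least $1-16^{-q}$.

Suppose $\Delta_i\ge\gamma_0$, and let $p\le Q$ be the largest index with $\gamma_p\le\Delta_i$. Then $\Delta_i<2\gamma_p$. If $i^*$ fails in no phase $q\ge p$, then it stays active through phase $p$, and every option that fails in those phases is dropped. Hence
$$
\mathbb P(i\text{ is active after phase }p)\le N\sum_{q\ge p}16^{-q}+16^{-p}\le C16^{-p}.
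$$
Since $\Delta_i\sqrt m<2^{p+1}$, the contribution of $i$ to $\sqrt m\,\mathbb E\Delta_{\hat\imath}$ is at most $C/(\Delta_i\sqrt m)$. By (4), the expected regret from sampling $i$ for ballots is at most
$$
C\Delta_i\,m\big((p+1)4^{-p}+16^{-p}\big)\le C\sqrt m .
$$

If $\Delta_i<\gamma_0=1/\sqrt m$, the contribution of $i$ to $\sqrt m\,\mathbb E\Delta_{\hat\imath}$ is at most $\Delta_i\sqrt m$. By (4), this option is sampled for ballots at most $Cm$ times, at a cost of at most $C\sqrt m$. This proves (iv). Adding one unit of regret per bit sent proves (iii). ∎

### Proof of Theorem 2

We may assume $x\le\sqrt V$, since otherwise the bound is trivial. We treat $+\theta$; the proof for $-\theta$ is identical. Put $t_0=\lfloor t/M\rfloor$ and $b=b(t_0,t)$. Agents are indexed modulo $K$. Expectations, entropies $H$ and mutual informations $I$ are taken under $\mathbb P_0$. Write $\mathcal F_{l,r}(s)=\mathcal F_l(s)\vee\mathcal F_r(s)$.

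The plan is to find a length scale at which the endpoints of a typical arc learn little about its middle. We then cut the ring into arcs of that length.

**Step 1: two agents separate an arc from the rest.** Let $\mathcal A$ be the set of agents strictly between $l$ and $r$. Let $Y_{\mathcal A}$ consist of their variables $Y_{j,s}$ at all times, and let $Y_{\mathcal A^c}$ consist of the remaining variables. We claim that, for every $s$:

(S1) For $j\in\mathcal A$, $\mathcal F_j(s)$ is determined by $Y_{\mathcal A}$ and $\mathcal F_{l,r}(s)$. For $j\notin\mathcal A$, it is determined by $Y_{\mathcal A^c}$ and $\mathcal F_{l,r}(s)$.

(S2) $Y_{\mathcal A}$ and $Y_{\mathcal A^c}$ are conditionally independent given $\mathcal F_{l,r}(s)$.

This is the rectangle property of two-party protocols, and we check it by induction. Both claims hold at $s=0$.

By (S1) at time $s-1$, each item added to $\mathcal F_{l,r}$ at step $s$ is a function of $\mathcal F_{l,r}(s-1)$ and just one of $Y_{\mathcal A}$, $Y_{\mathcal A^c}$. Conditioning on such an item preserves conditional independence, which gives (S2). The only observations across the boundary of $\mathcal A$ are those made by $l$ or $r$ and those made of $l$ or $r$. The values seen in either case are available in $\mathcal F_{l,r}(s)$, which gives (S1).

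**Step 2: a length scale with little information.** Let $O_k^\pm(s)$ equal $\varphi_{k\pm1}^s$ if $k$ observes $k\pm1$ at step $s$, and $0$ otherwise. For integers $1\le L\le\sqrt V$ define
$$
h(L)=\frac1K\sum_k\sum_{s=t_0+1}^t\Big[H\big(O_k^+(s)\mid\mathcal F_{k,k+L}(s-1)\big)+H\big(O_k^-(s)\mid\mathcal F_{k-L,k}(s-1)\big)\Big].
$$
The decision to observe is $\mathcal F_k(s-1)$-measurable, so
$$
0\le h(L)\le b\log N.\tag{5}
$$

Consider an arc with endpoints $l$ and $r=l+ML$, where $ML\le\sqrt V$. Its *core* is the set of agents strictly between $l+L$ and $r-L$. Let $W_l$ consist of the variables $Y_{j,s}$ with $j$ in the core and $t_0<s\le t$. Put $I_l=I(W_l;\mathcal F_{l,r}(t))$. We claim that
$$
\frac1K\sum_lI_l\le h(ML)-h(L).\tag{6}
$$

Since $W_l$ is independent of $\mathcal F_{l,r}(t_0)$, we apply the chain rule over steps $s>t_0$. Abbreviate $\mathcal P=\mathcal F_{l,r}(s-1)$, $O^+=O_l^+(s)$ and $O^-=O_r^-(s)$. Reveal the new items of step $s$ in this order:

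1. the pair $(O^+,O^-)$;
2. any observed choices of $l-1$ and $r+1$;
3. the variables $Y_{j,s}$ seen by $l$ or $r$.

The second group gives no further information about $W_l$, by the argument for (S2). The third group consists of fresh variables of agents outside the core. Those variables are independent of $W_l$, $\mathcal P$ and all choices at step $s$, taken jointly, so they give none either. Step $s$ therefore contributes
$$
I(W_l;O^+,O^-\mid\mathcal P)\le H(O^+\mid\mathcal P)+H(O^-\mid\mathcal P)-H(O^+\mid\mathcal P,W_l)-H(O^-\mid\mathcal P,W_l,O^+).
$$

Let $\mathcal A'$ be the set of agents strictly between $r-L$ and $r$. By (S1), $O^-$ is determined by $Y_{\mathcal A'}$ and $\mathcal F_{r-L,r}(s-1)$. Likewise $\mathcal P$, $W_l$ and $O^+$ are determined by $Y_{\mathcal A'^c}$ and $\mathcal F_{r-L,r}(s-1)$. Conditioning reduces entropy, so (S2) gives
$$
H(O^-\mid\mathcal P,W_l,O^+)\ge H\big(O^-\mid Y_{\mathcal A'^c},\mathcal F_{r-L,r}(s-1)\big)=H\big(O^-\mid\mathcal F_{r-L,r}(s-1)\big).
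$$
In the same way, $H(O^+\mid\mathcal P,W_l)\ge H(O^+\mid\mathcal F_{l,l+L}(s-1))$. Summing over $s$ and averaging over $l$ proves (6).

Let $p=\lfloor\log V/(2\log M)\rfloor$, so that $p\ge\log V/(4\log M)$. Sum (6) over $L=1,M,\dots,M^{p-1}$. The right side telescopes, so by (5) one of these values of $L$ satisfies
$$
\frac1K\sum_lI_l\le\frac{4b\log N\log M}{\log V}.\tag{7}
$$
Fix this $L$, and put $\Lambda=ML\le\sqrt V$.

**Step 3: shifting one core.** Let $S_l$ be the sum of the $m\le\Lambda t$ variables in $W_l$. Put $y=\theta^2m$, so that $y\le x\Lambda/V\le1$. Define
$$
Z_l=\exp(\theta S_l-y/2),\qquad\bar Z_l=\mathbb E[Z_l\mid\mathcal F_{l,l+\Lambda}(t)].
$$
We claim that
$$
\mathbb E[-\log\bar Z_l]\le8yI_l+Cy^2.\tag{8}
$$

For $z>0$,
$$
-\log z\le(1-z)+\frac{(z-1)^2}z\le(1-z)+2(z-1)^2+\frac{4(z-1)^4}z,
$$
where the second inequality follows by treating $z\ge\frac12$ and $z<\frac12$ separately. We substitute $z=\bar Z_l$. The first term has mean zero.

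The function $(z-1)^4/z$ is convex, and $\mathbb EZ_l^q=e^{q(q-1)y/2}$ for every real $q$. Jensen's inequality gives
$$
\mathbb E\frac{(\bar Z_l-1)^4}{\bar Z_l}\le\mathbb E\frac{(Z_l-1)^4}{Z_l}=e^{3y}-3e^y+2\le Cy^2 .
$$

For the middle term, let $\bar S_l=\mathbb E[S_l\mid\mathcal F_{l,l+\Lambda}(t)]$. A distribution with mean $z$ has Kullback–Leibler divergence at least $z^2/(2m)$ from $\mathcal N(0,m)$. Applying this to the conditional law of $S_l$ gives $\mathbb E\bar S_l^2\le2mI_l$. Also $\mathbb E(Z_l-1-\theta S_l)^2=e^y-1-y\le y^2$. Hence
$$
\mathbb E(\bar Z_l-1)^2\le2\theta^2\,\mathbb E\bar S_l^2+2y^2\le4yI_l+2y^2 .
$$
This proves (8).

**Step 4: shifting all cores.** Fix an agent $k$, and let $i_0=\lfloor(V-1)/(2\Lambda)\rfloor$. The agents $k+i\Lambda$ with $|i|\le i_0$ are distinct and lie within distance $t$ of $k$. They delimit $2i_0\le V/\Lambda$ consecutive arcs of length $\Lambda$. Let $\mathcal L_k$ be the set of left endpoints of these arcs, and put
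$$
\mathcal H=\bigvee_{|i|\le i_0}\mathcal F_{k+i\Lambda}(t)\supseteq\mathcal F_k(t).
$$

Let $\mathbb P'$ give mean $\theta$ to the variables in $W_l$ for $l\in\mathcal L_k$, and mean $0$ to all other $Y_{j,s}$. Its density with respect to $\mathbb P_0$ is $\prod_{l\in\mathcal L_k}Z_l$.

Consider one of these arcs, with interior $\mathcal A$ and left endpoint $l$. By (S1), $\mathcal H$ and the factors from the other arcs are determined by $Y_{\mathcal A^c}$ and $\mathcal F_{l,l+\Lambda}(t)$. By (S2), the conditional mean of $Z_l$ given these is $\bar Z_l$. Replacing the factors one at a time, we obtain
$$
\mathbb E\Big[\prod_{l\in\mathcal L_k}Z_l\ \Big|\ \mathcal H\Big]=\prod_{l\in\mathcal L_k}\bar Z_l .
$$
The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P')$ restricted to $\mathcal H$ is therefore $\sum_{l\in\mathcal L_k}\mathbb E[-\log\bar Z_l]$. As $k$ ranges over the ring, so does each $k+i\Lambda$. By (7) and (8), the average of this divergence over $k$ is at most
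$$
\frac V\Lambda\left(Cy\,\frac{b\log M}{\log V}+Cy^2\right)\le Cx\,\frac{b\log M}{\log V}+\frac{Cx^2}{\sqrt V}.\tag{9}
$$

It remains to compare $\mathbb P'$ with $\mathbb P_\theta$. Each core has $\Lambda-2L-1$ agents. Among the $V$ agents within distance $t$ of $k$, the number outside the cores is thus at most
$$
(2\Lambda+1)+(2L+1)\frac V\Lambda\le\frac{6V}M .
$$
Of the variables that determine $\mathcal F_k(t)$, at most $6Vt/M+Vt_0\le7Vt/M$ have different means under $\mathbb P'$ and $\mathbb P_\theta$. The total variation distance between these two measures on $\mathcal F_k(t)$ is at most $\frac12\sqrt{7x/M}$.

The triangle inequality, Pinsker's inequality, concavity of the square root and (9) now give the theorem. ∎

### Proof of Lemma 3

Let all means be equal, and subtract the common mean from all rewards. Fix an agent and omit its index. Which rewards it sees at a step, and from which options, is decided before those rewards are drawn. We may therefore draw the rewards it sees from $N$ independent sequences of standard Gaussians, one for each option. Let $\bar X_i(s)$ be the average of the first $s$ terms of sequence $i$.

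Put $\alpha=1/(1600N^2)$. Let $E$ be the event that both of the following hold:

- $|\bar X_i(s)|\le\frac12\sqrt{\log T/s}$ for all $i$ and all $s\le2T$;
- $\bar X_1(s)>0>\bar X_i(s)$ for all $i\ge2$ and all $\alpha T\le s\le2T$.

The first condition has probability tending to one, by the law of the iterated logarithm. The probability of the second has a positive limit, by Donsker's theorem. Hence $\mathbb P(E)\ge1/C$ for large $T$.

Let $O$ be the agent's number of observations. We show that $O\ge T/(80N)$ on $E$. We may suppose $O\le T$, so all counts $N_i(t)$ are at most $2T$. Put $t_1=\lceil T/(80N)\rceil$.

At steps after $t_1/2$, every finite index lies between $\frac12$ and $\frac32$ times its square-root term. The chosen option therefore has a count at most nine times the smallest count. For $t\in\{t_1,T\}$, some option is chosen at least $t/(2N)$ times during $(t/2,t]$. Considering its last such choice gives $\min_iN_i(t)\ge t/(20N)$ for large $T$.

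After time $t_1$ all counts are thus at least $\alpha T$, so option 1 has the largest estimate. Every later choice of option 2 triggers an observation. Counting the agent's early choices, its later choices and its observed rewards, we get
$$
\frac T{20N}\le N_2(T)\le t_1+2O .
$$
Hence $O\ge T/(80N)$ for large $T$. Averaging over agents proves the lemma. ∎

### Proof of Lemma 4

For $0<z<2^p$ let $\nu(z)$ be the exponent of the largest power of two dividing $z$, and put $\nu(0)=p$. Root the tree at the origin. The parent of $x\ne0$ is obtained by subtracting $1$ from the first coordinate with the smallest value of $\nu$.

Put $\bar\nu(x)=\max_i\nu(x_i)$. Since $d\ge2$, this maximum is attained at a coordinate that the move leaves unchanged. Thus $\bar\nu$ never decreases along a path to the root.

Suppose $\bar\nu(x)=j<p$. On the path from a descendant $y$ to $x$, no coordinate is ever a multiple of $2^{j+1}$. Coordinates decrease in unit steps, so $0\le y_i-x_i<2^{j+1}$ for every $i$. Hence $s_x\le2^{d(j+1)}$, and this bound is trivial for $j=p$.

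At most a fraction $d2^{-j}$ of the nodes have $\bar\nu(x)\ge j$. Therefore
$$
\lambda^2\le\sum_{j\ge0}d\,2^{-j}\big(1+d(j+1)\log2\big)^2\le C.\qquad\blacksquare
$$

## References

[1] U. Madhushani and N. E. Leonard, "A dynamic observation strategy for multi-agent multi-armed bandit problem," *European Control Conference*, 2020. arXiv:2004.03793.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[4] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[6] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NeurIPS*, 2013.

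[7] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Annals of Statistics*, 2016.

[8] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," *NeurIPS*, 2019.

[9] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," *IEEE/ACM Transactions on Networking*, 2018.

[10] S. Liu, C. Chen, and Z. Zhang, "Regret vs. communication: Distributed stochastic multi-armed bandits and beyond," arXiv:1504.03509, 2015.

[11] U. Madhushani and N. E. Leonard, "When to call your neighbor? Strategic communication in cooperative stochastic bandits," arXiv:2110.04396, 2021.

[12] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," *ICLR*, 2020. arXiv:1904.06309.

[13] I. Barnea, T. Lancewicki, and Y. Mansour, "Individual regret in cooperative stochastic multi-armed bandits," *NeurIPS*, 2025. arXiv:2411.06501.

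[14] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *FOCS*, 2020.

[15] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," *STOC*, 2024. arXiv:2403.20283.

[16] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, 2006.

[17] Y. Bar-On and Y. Mansour, "Individual regret in cooperative nonstochastic multi-armed bandits," *NeurIPS*, 2019.

[18] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[19] R. Jayaram and D. P. Woodruff, "Towards optimal moment estimation in streaming and distributed models," *APPROX/RANDOM*, 2019.
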